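\documentclass{scrartcl}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\title{Continuous Solvers for Weak Minty Problems Need Many Candidates or Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For min-max problems with weak Minty solutions, the optimistic gradient method has a $1/k$ bound on the squared operator norm of its best iterate. B\"ohm asked whether the last iterate has a similar bound. We show that the obstruction is common to all deterministic methods whose output depends continuously on the operator. If such a method makes $N$ oracle calls and returns $m$ candidates, then in dimension $d\ge Cm\log(2mN)$ the worst-case squared residual of its best candidate is at least of order $1/m$, even with a Minty solution. For a single output, a small constant accuracy takes $e^{\Theta(d)}$ calls. For polynomial budgets and a fixed weak Minty parameter $\rho<1/L$, the number of candidates needed for residual $\epsilon$ is $\min\{\epsilon^{-2},d\}$ up to logarithms. Under Gaussian oracle noise no continuity assumption is needed. In high dimension and for small noise, the best probability one can guarantee for two runs to return accurate points within distance $r$ of each other is of order $r^2$. The lower bounds combine Brouwer's theorem with a resisting oracle that depends continuously on parameters.
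\end{abstract}

\section{Introduction}

Min-max problems that are neither convex in one variable nor concave in the other are common in machine learning. With constraints, even their stationary points are intractable in the worst case~\cite{dsz,bcch}, so positive results need some structure. A widely used condition is the following one from~\cite{ddj}.

\begin{assumption}[Weak Minty solution]\label{ass}
The operator $F:\R^d\to\R^d$ admits a point $u^*$ and a number $\rho\ge0$ with
\[
\ip{F(u)}{u-u^*}\ge-\frac\rho2\norm{F(u)}^2\quad\text{for all }u\in\R^d.
\]
\end{assumption}

For $L$-Lipschitz $F$ with $\rho<1/L$, B\"ohm~\cite{bohm} proved that the optimistic method OGDA$+$,
\[
u_{k+1}=u_k-a\bigl((1+\gamma)F(u_k)-F(u_{k-1})\bigr),
\]
satisfies $\min_{i<k}\norm{F(u_i)}^2=\mathcal O(1/k)$ for suitable $a$ and $\gamma$. The extragradient method EG$+$ has a guarantee of the same form~\cite{ddj,pethick}. For monotone and mildly cohypomonotone operators, such bounds hold for the last iterate~\cite{gthg}. The conclusion of~\cite{bohm} asks for an analogue under Assumption~\ref{ass}.

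For these particular methods a short argument rules out a uniform bound. Consider $F_t(u)=\max\{u-1,-|u|-t\}$ on $\R$, with $t\in[0,1]$. Each $F_t$ is $1$-Lipschitz, satisfies Assumption~\ref{ass} with $u^*=1$ and $\rho=0$, and has $F_t(\frac12)=-\frac12$. Start at $0$. Then $u_k$ is continuous in $t$ and equals $0$ for $t=0$. So either $u_k=\frac12$ for some $t$, or $u_k<\frac12$ for $F_1(u)=u-1$. In both cases the residual is at least $\frac12$.

This example only defeats methods that rest at a zero and report one point. A method could explore further, as a search of $[0,1]$ would. It could also keep several candidates and move one while another stays at a good point. The question behind the open problem is therefore:
\begin{center}
\textit{Can an efficient method for weak Minty problems avoid choosing among many iterates?}
\end{center}
Choosing the best iterate is a discontinuous operation. Extrapolation, momentum, anchoring and averaging are continuous. We show that in high dimension continuity has a price that subexponentially many extra oracle calls cannot remove.

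\paragraph{Connection to min-max.} The problem $\min_x\max_y f(x,y)$ has the operator $F=(\nabla_xf,-\nabla_yf)$. Our lower bounds only use gradient fields $\nabla h$. By taking $f(x,y)=h(x)-\frac L2\norm y^2$, they also apply to methods designed for min-max problems only, with $d$ the dimension of $x$.

\paragraph{About the role of the budget.} Topology alone does not forbid a continuous solver, and we construct one in Theorem~\ref{thm:upper}. What fails is continuity together with efficiency. A proof must therefore hide information from the method along an entire continuous family of problems.

\paragraph{Contribution.} Let $D$ bound the distance from the origin to $u^*$. All bounds are worst-case, and the hard instance depends on the method and its budget.
\begin{enumerate}
\item Suppose a deterministic method makes $N$ calls and returns $m$ points that depend continuously on $F$. If $d\ge Cm\log(2mN)$, then on some problem with $\rho=0$ all $m$ points have squared residual $\Omega(L^2D^2/m)$. The queries may be chosen discontinuously. For $m=1$ this excludes a last-iterate rate for $e^{\Omega(d)}$ iterations.
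\item In a dimension polynomial in $m$ and $N$, the same bound holds for methods whose updates are continuous only at nonzero operator values. This covers normalized steps and the adaptive EG$+$ of~\cite{bohm}.
\item Under Gaussian oracle noise of any positive size, we bound the reproducibility of \emph{every} method. In high dimension, two runs return accurate points within distance $r$ with probability $\mathcal O(r^2/D^2)$.
\item For fixed $\rho L<1$ we give matching methods. They settle the number of candidates up to logarithms in every dimension for polynomial budgets, the exponential cost of a single output at constant accuracy, and the order $r^2/D^2$ for small noise.
\end{enumerate}

\subsection{Related literature}

\paragraph{Weak Minty solutions.} The admissible range of $\rho$ was enlarged in~\cite{pethick,bohm,akw}. The rates in these works concern the best iterate or a randomly chosen one. For $\rho=0$, the authors of~\cite{afsz} combine extragradient steps with the ellipsoid method to obtain a complexity polynomial in $d$ and $\log(1/\epsilon)$. Our upper bounds use cuts of the same kind.

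\paragraph{Last iterates.} Last-iterate rates for monotone and cohypomonotone problems are proved in~\cite{glg,gthg,leekim}. Negative results are known for specific algorithms, such as optimistic multiplicative weights~\cite{cai}. In nonconvex minimization, the guarantees of stochastic gradient descent are sensitive to how the output is selected~\cite{drori}. We assume nothing about the form of the updates.

\paragraph{Oracle lower bounds.} Resisting oracles go back to~\cite{ny}. Our hard function is a variant of the chain of~\cite{cdhs}, from which we also take the idea of hiding the chain in random directions. For $m=N$ our bound is of the type these techniques already give. The new ingredients are a switch on each link and a continuous choice of the hidden directions. They allow $N$ to be far larger than $m$.

\paragraph{Topology and reproducibility.} Smale~\cite{smale} used topology to count the branchings needed to solve polynomial equations. Topological obstructions to game dynamics appear in~\cite{mpps,sfjp}. Reproducibility in convex and convex-concave optimization is studied in~\cite{ahn,zhang}. Fixed point and covering theorems bound the replicability of learning algorithms in~\cite{cmy,dpvv}, and our application of Brouwer's theorem to output probabilities follows the idea of~\cite{cmy}. These learning bounds hold regardless of computational cost, whereas our obstruction disappears with an exponential budget.

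\section{Preliminaries}

\subsection{The problem class}
Fix $L,D>0$. We write $\cF_\rho$ for the $L$-Lipschitz operators on $\R^d$ that satisfy Assumption~\ref{ass} with $\norm{u^*}\le D$. For $\rho=0$ the point $u^*$ is a \textbf{Minty solution}. Since $\cF_0\subset\cF_\rho$, lower bounds for $\cF_0$ hold for every $\rho$. The \textbf{residual} of a point $z$ is $\norm{F(z)}$. The letters $c,C$ denote positive absolute constants, which may differ between statements, and $t_+=\max\{t,0\}$.

\subsection{Notions of stability}
A \textbf{method with budget $N$} evaluates $F$ at no more than $N$ points and then returns its output. Each query and the output are measurable functions of the earlier answers and of a random seed. The method may know $L,D,\rho$ and $d$, and its other computations are free. Convergence $F_k\to F$ always means uniform convergence on $\R^d$.

A deterministic method that returns candidates $z_1,\dots,z_m$ is \textbf{continuous} if the map $F\mapsto(z_1,\dots,z_m)$ is continuous on the class under consideration. It has \textbf{accuracy $\epsilon$} if $\min_i\norm{F(z_i)}\le\epsilon$ for every $F$ in the class.

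Continuity holds whenever all queries and candidates are continuous functions of the earlier answers. Examples are any $m$ prescribed iterates, or averages of iterates, of EG$+$, OGDA$+$ and their anchored versions, under any step size schedule.

A possibly randomized method with a single output is \textbf{stable} if the law of its output is weakly continuous in $F\in\cF_0$.

\section{Lower bounds for problems with Minty solutions}

Our main theorem says that a stable method cannot concentrate its output on any small set of approximate solutions.

\begin{theorem}\label{thm:main}
Let $n,N\ge1$ be integers and $d\ge Cn\log(2nN)$. For every stable method with budget $N$ there is a gradient field $F\in\cF_0$ with a unique zero such that the output $z$ satisfies
\[
\P\Bigl(\norm{F(z)}\le\frac{cLD}{\sqrt n}\ \text{ and }\ \norm{z-\bar z}\le\frac{cD}{\sqrt n}\Bigr)\le\frac3n\qquad\text{for all }\bar z\in\R^d.
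\]
\end{theorem}

The proof is in Appendix~\ref{app}. The approximate solutions of the hard problem lie in $n+1$ separated regions, which we call islands. The last island contains $u^*$. Each of the others has a switch $w_i\in[0,1]$. For $w_i=1$, island $i$ contains no approximate solution. For $w_i=0$, it gives no information on the direction of the next island.

We raise the switches of the islands that the method prefers and lower the others. At a fixed point of this rule, each of the first $n$ islands is either useless or unlikely, and some switch is zero. That switch keeps the last island out of reach, provided the later directions are hidden from the method. Since the fixed point is not known in advance, the directions must be hidden for all $w$ at once and vary continuously with $w$. We achieve this with the Lov\'asz local lemma.

\subsection{Last iterates and short lists}

\begin{theorem}\label{thm:list}
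Let $d\ge Cm\log(2mN)$. For every continuous method with budget $N$ and $m$ candidates there is a gradient field $F\in\cF_0$ with a unique zero such that
\begin{equation}\label{eq:list}
\min_{i=1,\dots,m}\norm{F(z_i)}>\frac{cLD}{\sqrt m}.
\end{equation}
\end{theorem}
\begin{proof}
Returning one of the candidates uniformly at random defines a stable method. Apply Theorem~\ref{thm:main} with $n=4m$. If a candidate met the residual bound of that theorem, then choosing it as $\bar z$ would give $\frac1m\le\frac3{4m}$.
\end{proof}

In particular, a continuous method with one output needs $N\ge\frac12e^{d/C}$ calls to reach accuracy $cLD$. For cohypomonotone operators with a small enough parameter, a continuous method with one output reaches accuracy $\epsilon$ in $\mathcal O(LD/\epsilon)$ calls~\cite{leekim}. The two classes are thus exponentially far apart for such methods.

Distinguishing whether the condition on $d$ holds, we also find that in every dimension a continuous method of accuracy $\epsilon$ needs
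\begin{equation}\label{eq:m}
m\ge c\min\Bigl\{\frac{L^2D^2}{\epsilon^2},\ \frac d{\log(2dN)}\Bigr\}.
\end{equation}

Some step size rules divide by an operator norm and are discontinuous where it vanishes. This lets them leave flat regions quickly, so one might hope that they escape Theorem~\ref{thm:list}. In a larger dimension they do not.

\begin{theorem}\label{thm:normalized}
Consider a deterministic method that makes $N$ calls and returns $m$ candidates. Suppose that each query and each candidate is a continuous function of the earlier answers on the set where all these answers are nonzero. If $d\ge d_0(m,N)$, where $d_0$ is a fixed polynomial, then~\eqref{eq:list} holds for some gradient field $F\in\cF_0$.
\end{theorem}

The adaptive EG$+$ of~\cite{bohm} is of this type. Its step size is the minimum of the previous one and a quotient whose numerator is positive as long as the answers are nonzero.

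\subsection{Stochastic oracles}
Now let each call return $F(u)+\sigma\xi$, where $\sigma>0$ and $\xi$ is a fresh standard Gaussian vector. The next result has no continuity assumption. It covers line searches, restarts and the selection of the best iterate.

\begin{theorem}\label{thm:noise}
Let $\sigma>0$, $0<r\le D$ and $d\ge C(D/r)^2\log(2ND/r)$. For every method that makes at most $N$ noisy calls there is a gradient field $F\in\cF_0$ with a unique zero such that the outputs $z,z'$ of two independent runs satisfy
\[
\P\bigl(\norm{F(z)}\le Lr\ \text{ and }\ \norm{z-z'}\le r\bigr)\le C\frac{r^2}{D^2}.
\]
\end{theorem}
\begin{proof}
Regard the noise as part of the seed. By the chain rule, the Kullback--Leibler divergence between the runs on $F$ and $F'$ is at most $N\sup_u\norm{F(u)-F'(u)}^2/(2\sigma^2)$. By Pinsker's inequality the method is stable. Let $c\le1$ be the constant of Theorem~\ref{thm:main}. For $r>cD$ the claim is trivial. Otherwise apply that theorem with $n=\lfloor(cD/r)^2\rfloor$, condition on $z'$ and take $\bar z=z'$.
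\end{proof}

Take $r$ to be a small constant multiple of $D$. Then two runs of any reliable method with a subexponential budget typically end at distance $\Omega(D)$ on some instance. This happens however small the noise is, and although the solution is unique.

\section{Methods that match the bounds}

Throughout this section $0\le\rho<1/L$ and $0<\epsilon\le LD$. We set
\[
a=\max\Bigl\{\rho,\frac1{2L}\Bigr\},\qquad\kappa=\frac a2(1-a^2L^2),\qquad\text{so that}\quad\frac{1-\rho L}{8L}\le\kappa\le\frac1{2L}.
\]
One extrapolation step from a point $p$ costs two calls and defines the affine function
\[
\ell_p(z)=\ip{F(p^+)}{z-p^+}-\frac\rho2\norm{F(p^+)}^2,\qquad p^+=p-aF(p).
\]
It is nonpositive at $u^*$, and positive at $p$ unless $F(p)=0$. Algorithm~\ref{alg} is a penalized form of the classical idea of projecting the starting point onto such cuts~\cite{solodov}.

\begin{algorithm}[H]
\caption{Anchored cuts}\label{alg}
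\begin{algorithmic}
\For{$k=0,1,\dots$}
\State $z_k=\operatorname*{arg\,min}_{z\in\R^d}\ \norm z^2+\kappa\sum_{i<k}\ell_{z_i}(z)_+$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On $\cF_\rho$ there are continuous methods of accuracy $\epsilon$ with
\begin{enumerate}
\item[(i)] $m=\lfloor16D^2/(\kappa\epsilon)^2\rfloor+1$ candidates and budget $2m$;
\item[(ii)] $m=\lfloor8d\log(96LD^2/(\kappa\epsilon^2))\rfloor+1$ candidates and budget $2m$;
\item[(iii)] one candidate and budget $2(1+16D/(\kappa\epsilon))^d$.
\end{enumerate}
\end{theorem}

The order in (i) is already attained by OGDA$+$~\cite{bohm}; we need Algorithm~\ref{alg} for the next theorem. Fix $\rho L<1$. Parts (i) and (ii) match~\eqref{eq:m} up to logarithms, for budgets polynomial in $d$ and $LD/\epsilon$. Part (iii) shows that at a small constant accuracy the cost of a single continuous output is $e^{\Theta(d)}$. Theorem~\ref{thm:noise} is sharp as well.

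\begin{theorem}\label{thm:repro}
Let $0<r\le D$. There are a method with budget $\mathcal O(D^2/(\kappa\epsilon)^2)$ and a number $\sigma_0>0$, depending on $L,D,\rho,\epsilon,r,d$, with the following property. For all $\sigma\le\sigma_0$ and $F\in\cF_\rho$, the output has residual at most $\epsilon$ with probability at least $0.99$. With probability at least $r^2/(6D^2)$, two independent runs both have residual at most $\epsilon$ and end within distance $r$ of each other.
\end{theorem}

\section{Conclusion}

For continuous methods in high dimension, the $k$ in the $1/k$ guarantee counts the points from which the best is chosen. Further oracle calls do not improve its order until their number is exponential in $d/k$. A last-iterate theory for weak Minty problems must therefore use discontinuous decisions, randomization or additional structure.

Two questions remain. We do not know whether the factor $1/\log N$ in~\eqref{eq:m} is attained for budgets between polynomial and exponential. It would also be useful to find the weakest natural strengthening of Assumption~\ref{ass} under which one continuous output can be computed efficiently.

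\appendix
\section{Omitted proofs}\label{app}

\subsection{A chain with switches}

Fix smooth, nonnegative, nondecreasing functions $\psi,\phi$ on $\R$ that are constant on $[4,\infty)$ and satisfy
\[
\psi=0\text{ on }(-\infty,1],\quad\psi'\ge1\text{ on }[2,3],\qquad\phi=0\text{ on }(-\infty,-3],\quad\phi'\ge1\text{ on }[-2,2].
\]
For $w\in[0,1]^n$ and $s\in\R^n$, with the convention $s_0=4$, let
\begin{equation}\label{eq:g}
g_w(s)=\sum_{i=1}^n\Bigl(\tfrac12(-1-s_i)_+^2-\psi(s_i)-w_i\psi(s_{i-1})\phi(s_i)\Bigr).
\end{equation}
The islands are
\[
I_j=\{s:s_i\ge3\text{ for }i<j,\ s_j\le2\}\quad(j\le n),\qquad I_{n+1}=\{s:s_i\ge3\text{ for all }i\}.
\]
Any two of them are at distance at least $1$.

Let $\mathcal V$ be the compact set of matrices $V=(v_1,\dots,v_n)\in\R^{d\times n}$ whose $n$ singular values lie in $[\frac12,2]$. Put $R=16\sqrt n$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$, and define
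\[
h_{w,V}(u)=\chi\Bigl(\frac{\norm u}R\Bigr)\bigl(g_w(V^\top u)-18R^2\bigr)+\frac12(\norm u-R)_+^2.
\]
For $0\le j\le n$, let $h^{(j)}_{w,V}$ be the function obtained by keeping only the first $j$ summands of~\eqref{eq:g}. It depends only on $w_1,\dots,w_j$ and $v_1,\dots,v_j$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $L_0$ such that, for all $w\in[0,1]^n$ and $V\in\mathcal V$, the function $h=h_{w,V}$ has the following properties.
\begin{enumerate}
\item[(a)] $\nabla h$ is $L_0$-Lipschitz and has a Minty solution of norm at most $R/2$. It depends continuously on $(w,V)$ in the uniform norm.
\item[(b)] If $\norm{\nabla h(u)}<\frac18$, then $\norm u\le2R$ and $V^\top u\in I_j$, where $j=n+1$ or $w_j<1$.
\item[(c)] Let $1\le j\le n$. If $\norm u>3R$, or if $|\ip{v_i}u|<1$ for all $i\ge j$, then $h=h^{(j)}_{w,V}$ near $u$. If in addition $w_j=0$, then $h=h^{(j-1)}_{w,V}$ near $u$.
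\end{enumerate}
\end{lemma}
\begin{proof}
Omitting the term with $w_{i+1}$ when $i=n$, we have
\begin{equation}\label{eq:partial}
-\partial_ig_w(s)=(-1-s_i)_++\psi'(s_i)\bigl(1+w_{i+1}\phi(s_{i+1})\bigr)+w_i\psi(s_{i-1})\phi'(s_i).
\end{equation}
All terms are nonnegative and vanish for $s_i\ge4$. So $s^*=(4,\dots,4)$ is a zero and a Minty solution of $\nabla g_w$.

(a) Each partial derivative is a Lipschitz function of at most three neighboring coordinates. Hence $\nabla g_w$ is Lipschitz with an absolute constant. For $\norm u\le3R$ and $s=V^\top u$ we have $\norm s\le6R$, and therefore
\[
-CR^2\le g_w(s)\le\tfrac12\norm s^2\le18R^2,\qquad\norm{\nabla g_w(s)}\le CR.
\]
The first and second derivatives of $u\mapsto\chi(\norm u/R)$ are bounded by $C/R$ and $C/R^2$. The product rule gives the Lipschitz bound. Continuity in $(w,V)$ holds because the parameters only matter on the ball of radius $3R$.

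Since $\chi'\le0$ and $g_w-18R^2\le0$ on that ball, we can write
\[
\nabla h(u)=\chi\Bigl(\frac{\norm u}R\Bigr)V\nabla g_w(V^\top u)+\lambda(u)\frac u{\norm u},
\]
where $\lambda(u)\ge(\norm u-R)_+$, and $\lambda(u)=0$ for $\norm u\le R$. Let $u^*=V(V^\top V)^{-1}s^*$. Then $V^\top u^*=s^*$ and $\norm{u^*}\le8\sqrt n=R/2$. For $\norm u\ge R$,
\[
\Bigl\langle\frac u{\norm u},u-u^*\Bigr\rangle\ge\norm u-\frac R2\ge\frac13\Bigl(\norm u+\frac R2\Bigr)\ge\frac13\norm{u-u^*}.
\]
Consequently, for all $u$,
\begin{equation}\label{eq:minty}
\ip{\nabla h(u)}{u-u^*}\ge\tfrac13\lambda(u)\norm{u-u^*}\ge0.
\end{equation}

(b) By~\eqref{eq:minty} we have $\lambda(u)\le3\norm{\nabla h(u)}<\frac38$. Thus $\norm u\le2R$, the cutoff equals $1$, and $s=V^\top u$ satisfies $\norm{V\nabla g_w(s)}<\frac12$. It follows that $\norm{\nabla g_w(s)}<1$. By~\eqref{eq:partial}, every $s_i$ is larger than $-2$ and lies outside $[2,3]$. So $s\in I_j$ for some $j$. If $j\le n$, then $\psi(s_{j-1})\ge1$ and $\phi'(s_j)\ge1$, and~\eqref{eq:partial} gives $w_j<1$.

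(c) For $\norm u>3R$ the cutoff vanishes near $u$. If $|s_i|<1$ for all $i\ge j$, the summands with $i>j$ vanish, and summand $j$ equals $-w_j\psi(s_{j-1})\phi(s_j)$.
\end{proof}

\subsection{Hiding a direction continuously}

A random direction is nearly orthogonal to the queries of one run. It need not be nearly orthogonal to the queries of a continuum of runs, which may fill the whole ball. The next lemma lets the direction move with the parameter.

We use the Lov\'asz local lemma~\cite{alon} in its symmetric form. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $b$ of the others. If $ep(b+1)\le1$, then with positive probability none of them occurs.

\begin{lemma}\label{lem:hide}
Let $M\ge1$, $0<\delta\le1$ and $d\ge Cn\log(2nM/\delta)$. Let $(\nu_w)_{w\in[0,1]^n}$ be a weakly continuous family of measures of mass at most $M$ on the closed ball of radius $3R$ in $\R^d$. Let $v_1(w),\dots,v_{j-1}(w)$ be orthonormal and continuous in $w$, where $j\le n$. Then there is a continuous unit vector $v_j(w)$, orthogonal to them, such that
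\[
\nu_w\{u:|\ip{v_j(w)}u|\ge1\}\le\delta\qquad\text{for all }w\in[0,1]^n.
\]
\end{lemma}
\begin{proof}
Let $E_w$ be the orthogonal complement of the given vectors. For $x,\xi\in\R^d$ put
\[
\Psi_w(x)=\int\bigl(|\ip xu|-\tfrac14\bigr)_+\,d\nu_w(u),\qquad\Delta_w(\xi)=\min_{x\in E_w}\Bigl(\norm{x-\xi}^2+\frac{\Psi_w(x)}\delta\Bigr)^{1/2}.
\]
The function $\Psi_w(x)$ is convex in $x$ and jointly continuous. Hence the minimizer $x_w(\xi)$ is unique, and comparison with $x=0$ bounds its norm by $2\norm\xi$. By Berge's maximum theorem, $x_w(\xi)$ and $\Delta_w(\xi)$ are continuous in $(w,\xi)$. As a minimum of $1$-Lipschitz functions, $\Delta_w$ is $1$-Lipschitz.

It suffices to find a continuous map $\xi(w)$ with
\begin{equation}\label{eq:goal}
\Delta_w(\xi(w))\le\tfrac14\quad\text{and}\quad\norm{\xi(w)}\ge\tfrac34\qquad\text{for all }w.
\end{equation}
Indeed, $x=x_w(\xi(w))$ then satisfies $\norm x\ge\frac12$ and $\Psi_w(x)\le\delta/16$. Set $v_j=x/\norm x$. If $|\ip{v_j}u|\ge1$, the integrand of $\Psi_w(x)$ is at least $\frac14$ at $u$. So such points have mass at most $\delta/4$.

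\emph{One parameter.} Fix $w$ and let $\xi\sim\mathcal N(0,I/d)$. Test the minimum with the projection of $\xi$ onto $E_w$. Its inner product with any $u$ in the ball is Gaussian with variance at most $\tau^2=9R^2/d=48^2n/d$. Therefore
\[
\E\,\Delta_w(\xi)^2\le\frac nd+\frac M\delta\,\tau\,e^{-1/(32\tau^2)}\le\frac1{32^2}
\]
when $C$ is large. Gaussian concentration for the $1$-Lipschitz functions $\Delta_w$ and $\norm\cdot$ gives
\begin{equation}\label{eq:conc}
\P\bigl(\Delta_w(\xi)>\tfrac1{16}\ \text{ or }\ \norm\xi<\tfrac78\bigr)\le2e^{-cd}.
\end{equation}

\emph{All parameters.} Divide $[0,1]^n$ into congruent small cubes, and each cube into $n!$ simplices by the standard (Kuhn) triangulation. Take the mesh so fine that $|\Delta_w(\xi)-\Delta_{w'}(\xi)|\le\frac1{16}$ whenever $w,w'$ lie in one simplex and $\norm\xi\le2$. Attach an independent vector $\xi_\alpha\sim\mathcal N(0,I/d)$ to each vertex $\alpha$.

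For a simplex $S$, fix $w_S\in S$ and let $\Xi_S\in\R^{d\times(n+1)}$ have the vectors at its vertices as columns. Fix a $\frac1{16}$-net of the unit sphere of $\R^{n+1}$ with at most $33^{n+1}$ points. Call $S$ bad if $\norm{\Xi_S}>2$, or if the event in~\eqref{eq:conc} occurs for $w=w_S$ and $\xi=\Xi_Sy$ with some $y$ in the net.

For a unit vector $y$ we have $\Xi_Sy\sim\mathcal N(0,I/d)$. Also $\P(\norm{\Xi_S}>2)\le e^{-cd}$, because $d\ge Cn$. So $S$ is bad with probability at most $3\cdot33^{n+1}e^{-cd}$. This event only involves the vertices of $S$. Whatever the mesh, at most $(n+1)2^nn!$ simplices share a vertex with $S$. Since $d\ge Cn\log(2n)$, the local lemma yields a choice of the $\xi_\alpha$ with no bad simplex.

Let $\lambda_\alpha(w)$ be the barycentric coordinates of $w$, and set $\xi(w)=\sum_\alpha\sqrt{\lambda_\alpha(w)}\,\xi_\alpha$. This map is continuous, and on $S$ it equals $\Xi_Sy$ for a unit vector $y$. Replacing $y$ by a nearest net point moves $\Xi_Sy$ by at most $\frac18$. Hence $\norm{\xi(w)}\ge\frac78-\frac18$ and $\Delta_w(\xi(w))\le\frac1{16}+\frac18+\frac1{16}$, which is~\eqref{eq:goal}.
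\end{proof}

\subsection{Stable methods}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescaling the variable and the operator, we may assume $L=L_0+1$ and $D=8\sqrt n$. It then suffices to prove the claim with the residual bound $\frac1{16}$ and the radius $\frac14$.

By Lemma~\ref{lem:chain}(a), every $\nabla h_{w,V}$ belongs to $\cF_0$. Write $\E_{w,V}$ for the expectation over the output $z$ on this operator. The output law is continuous on the compact set $[0,1]^n\times\mathcal V$, so it is uniformly continuous in the bounded Lipschitz metric. Choose $\eta\in(0,\frac12]$ such that
\begin{equation}\label{eq:unif}
|\E_{w,V}\beta(z)-\E_{w',V'}\beta(z)|\le\frac1n
\end{equation}
whenever $\norm{w-w'}+\norm{V-V'}\le\eta$ and $\beta:\R^d\to[0,1]$ is $1$-Lipschitz.

\emph{Step 1: the directions.} We construct continuous orthonormal vectors $v_1(w),\dots,v_n(w)$ one at a time. Suppose that $V_{<j}(w)=(v_1(w),\dots,v_{j-1}(w))$ is defined. Take finitely many points $w^{j,\alpha}\in[0,1]^n$ and a continuous partition of unity $(\pi_{j,\alpha})_\alpha$ such that $\pi_{j,\alpha}(w)>0$ implies
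\begin{equation}\label{eq:near}
\norm{w-w^{j,\alpha}}+\norm{V_{<j}(w)-V_{<j}(w^{j,\alpha})}\le\eta.
\end{equation}
The \emph{reference run} $(j,\alpha)$ is the run of the method on $\nabla h^{(j-1)}$ with switches $w^{j,\alpha}$ and directions $V_{<j}(w^{j,\alpha})$. For a Borel subset $A$ of the closed ball of radius $3R$, let $\nu^{j,\alpha}(A)$ be the expected number of queries and outputs of this run that lie in $A$. Put
\[
\nu^j_w=\sum_\alpha\pi_{j,\alpha}(w)\,\nu^{j,\alpha}.
\]
This family is continuous in $w$ even if the queries are not, and it has mass at most $N+1$. Obtain $v_j$ from Lemma~\ref{lem:hide}, applied to $\nu_w^1+\dots+\nu_w^j$ with $M=n(N+1)$ and $\delta=n^{-2}$. The resulting matrix $V(w)$ satisfies
\begin{equation}\label{eq:hidden}
\nu_w^j\{u:|\ip{v_i(w)}u|\ge1\}\le n^{-2}\qquad\text{for all }w\text{ and all }i\ge j.
\end{equation}

\emph{Step 2: the switches.} For $i\le n$ let
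\[
\beta_i(s)=\bigl(1-2\operatorname{dist}(s,I_i)\bigr)_+,\qquad q_i(w)=\E_{w,V(w)}\,\beta_i(V(w)^\top z).
\]
Each $q_i$ is continuous, because the output law is weakly continuous and the integrand is bounded and jointly continuous. At most one $\beta_i$ is positive at any point, so $\sum_iq_i\le1$.

By Brouwer's theorem, the map that sends $w$ to the projection of $(w_i+q_i(w)-\frac2n)_{i\le n}$ onto $[0,1]^n$ has a fixed point. From now on $w$ is this point and $V=V(w)$. If $q_i(w)>\frac2n$, then $w_i=1$. In other words,
\begin{equation}\label{eq:early}
\E_{w,V}\,\beta_i(V^\top z)\le\frac2n\qquad\text{whenever }w_i<1.
\end{equation}
Moreover, some $j$ has $q_j(w)\le\frac1n$, and this forces $w_j=0$. Fix such a $j$.

\emph{Step 3: the last island.} Say that a reference run $(j,\alpha)$ \emph{detects} if one of its queries, or its output, is a point $u$ with $\norm u\le3R$ and $|\ip{v_i(w)}u|\ge1$ for some $i\ge j$. By~\eqref{eq:hidden}, the average of the detection probabilities with weights $\pi_{j,\alpha}(w)$ is at most $\frac1n$. Choose $\alpha$ with $\pi_{j,\alpha}(w)>0$ and detection probability at most $\frac1n$.

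Form $(w',V')$ from $(w,V)$ by replacing the first $j-1$ switches and directions with those of this reference run. By~\eqref{eq:near}, the two parameters are within distance $\eta$. In particular $V'\in\mathcal V$, and $w'_j=0$.

Run the method on $\nabla h_{w',V'}$ with the same seed as the reference run. If the reference run does not detect, then Lemma~\ref{lem:chain}(c) and induction over the queries show that the two runs coincide. In that case the $1$-Lipschitz function
\[
\beta(z)=\min\bigl\{1,\ (\ip{v_j(w)}z-2)_+,\ (3R-\norm z)_+\bigr\}
\]
vanishes at their common output. So $\E_{w',V'}\beta(z)\le\frac1n$, and~\eqref{eq:unif} gives
\begin{equation}\label{eq:late}
\E_{w,V}\,\beta(z)\le\frac2n.
\end{equation}
Note that $\beta(z)=1$ if $\norm z\le2R$ and $V^\top z\in I_{n+1}$.

\emph{Step 4: a unique zero.} Let $u^*$ be the Minty solution from Lemma~\ref{lem:chain}(a). For $0<\theta<\frac1{16}$ put
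\[
F(u)=\nabla h_{w,V}(u)+\theta\,\frac{u-u^*}{\sqrt{1+\norm{u-u^*}^2}}.
\]
This is a gradient field in $\cF_0$ with $\ip{F(u)}{u-u^*}>0$ for $u\ne u^*$. So $u^*$ is its only zero. By stability, \eqref{eq:early} and~\eqref{eq:late} hold for the run on $F$ with $\frac3n$ in place of $\frac2n$, once $\theta$ is small.

Given $\bar z$, consider the set $A=\{z:\norm{F(z)}\le\frac1{16},\ \norm{z-\bar z}\le\frac14\}$, which we may assume to be nonempty. Lemma~\ref{lem:chain}(b) applies to each of its points. The set $V^\top A$ has diameter at most $\frac12$, so it lies in a single island $I_i$. If $i\le n$, then $w_i<1$ and $\beta_i(V^\top z)=1$ on $A$. If $i=n+1$, then $\beta=1$ on $A$. In both cases $\P(z\in A)\le\frac3n$.
\end{proof}

\subsection{Methods with normalized steps}

\begin{proof}[Proof of Theorem~\ref{thm:normalized}]
We simulate a second block of variables whose answers never vanish. This turns the given method into a continuous method for the first block.

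Let $d_1$ be the smallest dimension allowed in Theorem~\ref{thm:list}, and let $n=Nd_1+1$. Choose the polynomial $d_0$ so that Lemma~\ref{lem:hide} applies in dimension $d_2=d-d_1$ with this $n$, $M=N$ and $\delta=\frac12$. Write $u=(x,y)\in\R^{d_1}\times\R^{d_2}$. After rescaling we may assume $L=L_0$ and $D=16\sqrt n$. In the second block we use the chain of length $n$ with all switches equal to $1$.

Let $b_1,b_2,\dots$ denote the answers in the first block. We proceed by induction on $t=1,\dots,N$. Suppose that $b_1,\dots,b_{t-1}$ range over fixed cubes. Suppose also that $v_1,\dots,v_{t-1}$ and the earlier answers in the second block are continuous functions of them, and that these answers are nonzero. Then the queries $(x_1,y_1),\dots,(x_t,y_t)$ are continuous functions of $b_1,\dots,b_{t-1}$.

These parameters range over a box of dimension at most $n$. Apply Lemma~\ref{lem:hide} to the sum of the unit masses at the projections of $y_1,\dots,y_t$ onto the ball of radius $3R$. Since $\delta<1$, we get a continuous $v_t$ with
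\[
|\ip{v_t}{y_i}|<1\qquad\text{for all }i\le t\text{ with }\norm{y_i}\le3R.
\]
Answer $y_t$ with $\nabla h^{(t)}(y_t)$, which is continuous in the parameters.

This answer is nonzero. To see this, fix the parameters and complete $v_1,\dots,v_t$ to $n$ orthonormal vectors by directions orthogonal to $y_t$. By Lemma~\ref{lem:chain}(c), the answer is the gradient of the full chain at $y_t$. If its norm were below $\frac18$, part (b) would give $\norm{y_t}\le2R$ and $\ip{v_t}{y_t}\ge3$, a contradiction. To finish the induction step, note that $x_t$ is bounded, and choose the cube for $b_t$ to contain the ball of radius $L(\sup\norm{x_t}+D)$.

We now define a method on $\R^{d_1}$. It runs this simulation, projects each answer $b_t$ onto its cube, and returns the $x$-parts of the candidates. It is continuous and has budget $N$. Theorem~\ref{thm:list} with radius $D/2$ gives a gradient field $F_1$ on which all its candidates have residual above $cLD/\sqrt m$. On $F_1$ the projections have no effect, since $\norm{F_1(x)}\le L(\norm x+D)$.

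Complete the vectors $v_1,\dots,v_N$ of this run to an orthonormal $V$ by directions orthogonal to $y_1,\dots,y_N$. By Lemma~\ref{lem:chain}(c), the field $F_2=\nabla h_{(1,\dots,1),V}$ gives exactly the simulated answers. So $F(x,y)=(F_1(x),F_2(y))$ lies in $\cF_0$, produces the same run, and satisfies~\eqref{eq:list}.
\end{proof}

\subsection{The matching methods}

\begin{lemma}\label{lem:cut}
Let $F\in\cF_\rho$ with $\rho<1/L$. For all $p$ and $z$,
\[
\ell_p(u^*)\le0,\qquad\norm{\nabla\ell_p}\le2\norm{F(p)},\qquad\ell_p(z)\ge\kappa\norm{F(p)}^2-2\norm{F(p)}\norm{z-p}.
\]
In particular $F(u^*)=0$.
\end{lemma}
\begin{proof}
The first claim is Assumption~\ref{ass} at $p^+$. The second follows from $\norm{F(p^+)-F(p)}\le aL\norm{F(p)}$. Squaring this inequality gives
\[
2\ip{F(p^+)}{F(p)}\ge\norm{F(p^+)}^2+(1-a^2L^2)\norm{F(p)}^2.
\]
Since $a\ge\rho$, we obtain $\ell_p(p)\ge\kappa\norm{F(p)}^2$, and the third claim follows. Taking $p=z=u^*$ shows $F(u^*)=0$.
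\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each candidate below is either the minimizer of a strongly convex function or the barycenter of a positive density on a ball. These functions and densities depend continuously on the earlier answers. Hence all three methods are continuous.

(i) Let $P_k$ be the objective in Algorithm~\ref{alg} and $\Phi_k$ its minimum. Then $0\le\Phi_k\le P_k(u^*)\le D^2$. Strong convexity gives $P_i(z)\ge\Phi_i+\norm{z-z_i}^2$. As $P_k\ge P_i$ for $k\ge i$, we get
\begin{equation}\label{eq:path}
\norm{z_k-z_i}^2\le\Phi_k-\Phi_i\qquad(i\le k).
\end{equation}
In the same way,
\[
\Phi_{k+1}-\Phi_k\ge\norm{z_{k+1}-z_k}^2+\kappa\,\ell_{z_k}(z_{k+1})_+.
\]
Suppose $\norm{F(z_k)}>\epsilon$. Either $\norm{z_{k+1}-z_k}\ge\kappa\epsilon/4$, or $\ell_{z_k}(z_{k+1})\ge\kappa\epsilon^2/2$ by Lemma~\ref{lem:cut}. In both cases $\Phi_{k+1}-\Phi_k\ge(\kappa\epsilon)^2/16$. This can happen at most $16D^2/(\kappa\epsilon)^2$ times, so one of $z_0,\dots,z_{m-1}$ has residual at most $\epsilon$.

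(ii) We use a soft version of the center of gravity method. Let $\mu_0$ be the uniform probability measure on the ball of radius $2D$. Let $z_k$ be the barycenter of $\mu_k$, and define
\[
d\mu_{k+1}(z)=\exp\bigl(-\ell_{z_k}(z)_+/(\kappa\epsilon^2)\bigr)\,d\mu_k(z).
\]
These measures are log-concave. So every closed half-space containing $z_k$ carries at least a fraction $1/e$ of the mass of $\mu_k$~\cite{lv}.

Suppose that $z_0,\dots,z_{m-1}$ all have residual above $\epsilon$. Then $\ell_{z_k}\ge\kappa\epsilon^2$ on such a half-space. Each step therefore multiplies the total mass by at most $1-e^{-1}(1-e^{-1})\le e^{-1/4}$.

On the other hand, $\norm{\nabla\ell_{z_k}}\le6LD$ and $\ell_{z_k}(u^*)\le0$. On the ball of radius $r=\kappa\epsilon^2/(48LD)\le D$ around $u^*$, each step thus multiplies the density by at least $e^{-1/8}$. Together,
\[
\Bigl(\frac r{2D}\Bigr)^de^{-m/8}\le e^{-m/4}.
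\]
This says $m\le8d\log(2D/r)$, contrary to the choice of $m$.

(iii) Let $\mathcal G$ be a $(\kappa\epsilon/8)$-net of the ball of radius $D$ with at most $(1+16D/(\kappa\epsilon))^d$ points. Return the minimizer $z$ over this ball of
\[
\max_{p\in\mathcal G}\ell_p(z)+\frac{\kappa\epsilon^2}{16D^2}\norm z^2.
\]
Comparison with $u^*$ shows $\ell_p(z)\le\kappa\epsilon^2/16$ for all $p\in\mathcal G$. If $\norm{F(z)}>\epsilon$, then a nearest net point $p$ has $\norm{F(p)}\ge\epsilon/2$. Lemma~\ref{lem:cut} gives $\ell_p(z)\ge\frac\kappa2\norm{F(p)}^2\ge\kappa\epsilon^2/8$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repro}]
Let $m$ be as in Theorem~\ref{thm:upper}(i) for accuracy $\epsilon/4$. Run $m$ iterations of Algorithm~\ref{alg} with the noisy answers, and return the iterate whose observed residual is smallest.

In the noiseless run $\norm{z_k}\le D$, so all answers have norm at most $4LD$. The queries are uniformly continuous functions of the answers on bounded sets, and $F$ is $L$-Lipschitz. Induction over the $2m$ calls thus gives $\theta\in(0,\epsilon/4]$, independent of $F$, with the following property. If all noise vectors have norm at most $\theta$, then each noisy iterate is within $\min\{r/4,\epsilon/(4L)\}$ of its noiseless counterpart $z_k$.

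Choose $\sigma_0$ so that this event has probability at least $0.99$. On it, some iterate has observed residual at most $3\epsilon/4$. Hence the output has residual at most $\epsilon$.

Group the indices $k$ by the value of $\lfloor4\Phi_k/r^2\rfloor$ in the noiseless run. There are at most $5D^2/r^2$ groups. By~\eqref{eq:path}, noiseless iterates in one group are within distance $r/2$. By the Cauchy--Schwarz inequality, two independent runs both satisfy the noise bound and select indices in the same group with probability at least $0.99^2r^2/(5D^2)\ge r^2/(6D^2)$. Their outputs are then within distance $r$.
\end{proof}

\end{document}
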